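\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\trans}{^{\mathrm T}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PW}{\mathcal{P}W}

\title{A Short Proof of the Projected Wasserstein Two-sample Guarantee using Characteristic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Gao and Xie on the level and power of the two-sample test based on the projected Wasserstein distance. That distance is a supremum over projections and Lipschitz functions, and earlier proofs handle it through covering numbers, together with vector contraction or majorizing measures. We use none of these. After a Fourier transform the projection drops out, because it preserves the length of each frequency, and the Lipschitz function drops out by the Cauchy--Schwarz inequality. What remains is a scalar estimate for the sine and the cosine. All three parts of the theorem follow with their stated constants, and in fact with a smaller threshold.
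\end{abstract}

\section{Introduction}
Two-sample testing asks whether observations $x^n=\{x_j\}_{j=1}^n$ and $y^m=\{y_j\}_{j=1}^m$, drawn from unknown distributions $\mu$ and $\nu$ on $\R^d$, are compatible with the hypothesis $\mu=\nu$. A common non-parametric method is to reject when some distance between the empirical distributions is large~\cite{Gretton,Ramdas}. The Wasserstein distance is a poor choice for large $d$, since its sampling error can be of order $n^{-1/d}$~\cite{Dudley}.

Wang, Gao and Xie~\cite{WGX} use instead the largest Wasserstein distance between $k$-dimensional projections of the two samples. Their main result~\cite[Theorem~1]{WGX} gives explicit thresholds in which $d$ does not appear. The difficulty in proving it is that the best projection and the best Lipschitz test function both depend on the data, so the sampling error must be bounded uniformly over both.

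This paper makes the following contributions.
\begin{itemize}
\item We remove both suprema by one deterministic inequality, \eqref{Eq:key} below. It reduces the problem to the empirical characteristic function on a ball of fixed radius.
\item We deduce the whole of \cite[Theorem~1]{WGX}. Beyond elementary probability, we quote only Kantorovich--Rubinstein duality, the Fourier inversion and Plancherel formulas, and McDiarmid's inequality.
\item The same argument gives a smaller threshold, which depends on $\mu$ only through the diameter of its support. It also bounds the mean squared error that \cite[Theorem~1]{WGX} leaves unevaluated.
\end{itemize}

\subsection{Related Work}
Wasserstein distances maximized over projections appear in \cite{Deshpande,Paty,NWR}. The general convergence bounds of \cite{NWR,Lin} contain the dimension $d$. The dimension-free proof in \cite{WGX} splits a Rademacher complexity into two terms. The first is bounded by Maurer's vector contraction inequality~\cite{Maurer}. The second needs a sub-Gaussian estimate for each Lipschitz function, a maximal inequality over a net, and a Kolmogorov--Tikhomirov bound~\cite{KT} on the size of the net. Boedihardjo~\cite{Boedihardjo} obtains faster rates in $n$ by combining such covering numbers with Dudley's integral and Talagrand's majorizing measure theorem. His constants are unspecified, so his result does not give the thresholds of \cite{WGX}.

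Fourier methods for empirical Wasserstein distances are developed by Bobkov and Ledoux~\cite{BL}. The work closest to ours is that of Bobkov and G\"otze~\cite{BG}. They bound the Wasserstein distance on a ball of $\R^k$ by the power $2/(k+2)$ of the max-sliced distance, an exponent now known to be optimal for $k\ge2$~\cite{NWS}. Our analytic steps are taken from their proof: truncate, average over a small ball, and apply Cauchy--Schwarz and Plancherel. Their inequality, however, only reduces our problem to the case $k=1$, which still contains both suprema. Our change is to keep the length of the frequency inside the integral and to take the expectation at each length separately. Then no class of Lipschitz functions is left to control.

The remaining ingredients are also known. Expansions in sinusoidal ridge functions are familiar from Barron's work~\cite{Barron}. Dimension-free bounds for the empirical characteristic function on a ball are used for mean estimation by Bahmani~\cite{Bahmani}. Our version rests on the scalar contraction principle of Ledoux and Talagrand~\cite[Theorem~4.12]{LT}, and we prove the case we need in a few lines.

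\section{Problem Setup}
The samples $x^n$ and $y^m$ are independent of each other and i.i.d.\ from $\mu$ and $\nu$. Their empirical distributions are $\hat\mu_n$ and $\hat\nu_m$. We fix $1\le k\le d$, write $\|\cdot\|$ for the Euclidean norm, and set $\|Z\|_{L^2}=(\E Z^2)^{1/2}$ for a random variable $Z$. Let $W$ be the $1$-Wasserstein distance with Euclidean cost.

\begin{definition}[Projected Wasserstein Distance~\cite{WGX}]
For $A\in\R^{d\times k}$, let $A\trans\#\mu$ be the law of $A\trans X$ when $X\sim\mu$. Then
\[
\PW(\mu,\nu)=\max_{A\trans A=I_k}W(A\trans\#\mu,\,A\trans\#\nu).
\]
\end{definition}

Kantorovich--Rubinstein duality~\cite[Chapter~5]{Villani} gives
\begin{equation}\label{Eq:dual}
\PW(\mu,\nu)=\sup_{A\trans A=I_k}\ \sup_{g}\int g(A\trans x)\diff(\mu-\nu)(x),
\end{equation}
where $g$ ranges over the $1$-Lipschitz functions $\R^k\to\R$ with $g(0)=0$. Like $W$, the distance $\PW$ is symmetric, obeys the triangle inequality, and is unchanged when both distributions are translated by the same vector.

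The test with threshold $\gamma$ accepts $H_0:\mu=\nu$ exactly when
\[
T:=\PW(\hat\mu_n,\hat\nu_m)\le\gamma .
\]
It has level $\alpha\in(0,1)$ if $\mathbb{P}(T>\gamma)\le\alpha$ under $H_0$. Its type-II error is $\mathbb{P}(T\le\gamma)$ under $H_1:\mu\ne\nu$.

\section{Two-sample Testing using Characteristic Functions}
We begin with the empirical characteristic function, pass from it to $\PW(\hat\mu_n,\mu)$, and then state the guarantee for the test. Complete proofs are in Appendix~\ref{Sec:proofs}. The only hypothesis is the one made in \cite[Theorem~1]{WGX}.

\begin{assumption}\label{Ass}
The support of $\mu$ has diameter at most $B_\mu<\infty$, and that of $\nu$ at most $B_\nu<\infty$.
\end{assumption}

We take $B_\mu,B_\nu>0$, since a distribution of diameter zero equals its empirical distribution and has no sampling error. For $t\ge0$ define
\[
\Delta_n(t)=\sup_{w\in\R^d:\ \|w\|\le t}\left|\int e^{\ii w\trans x}\diff(\hat\mu_n-\mu)(x)\right| .
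\]
This is a jointly continuous function of $t$ and the sample.

\begin{proposition}[Convergence of the characteristic function]\label{Prop:cf}
Under Assumption~\ref{Ass}, for every $t\ge0$,
\[
\E\big[\Delta_n(t)^2\big]\le\frac{16t^2}{n}\,\E_\mu[\|X\|^2].
\]
\end{proposition}

The radius $t$ is fixed here, which is what makes the proposition easy. Integrating it over the frequencies in $\R^k$ gives the next result.

\begin{proposition}[Convergence of the projected Wasserstein distance]\label{Prop:PW}
Under Assumption~\ref{Ass},
\[
\|\PW(\hat\mu_n,\mu)\|_{L^2}\le r_n(B_\mu),\qquad\text{where}\quad
r_n(B)=\inf_{\epsilon>0}\left\{2\epsilon+\sqrt{\frac{16B^2}{n}\Big(\frac{2B}{\epsilon}\Big)^{k}}\right\}.
\]
\end{proposition}

At $\epsilon=2Bn^{-1/(k+2)}$ the two terms in the infimum are equal. One is increasing in $\epsilon$ and the other is decreasing, so
\begin{equation}\label{Eq:rate}
4Bn^{-1/(k+2)}\le r_n(B)\le 8Bn^{-1/(k+2)} .
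\end{equation}
The thresholds of \cite{WGX} are expressed through $D_\mu=\max_{x\in\mathrm{supp}(\mu)}\|x\|$ and
\[
\mathcal J_n=\inf_{\epsilon>0}\left\{2\epsilon+\sqrt{\frac{36}{n}(B_\mu^2+4D_\mu^2)\log\mathcal N}\right\},\qquad
\mathcal N=\Big(2\Big\lceil\frac{2B_\mu}{\epsilon}\Big\rceil+1\Big)2^{(1+2B_\mu/\epsilon)^k}.
\]
We treat $\mathcal N$ only as a number and make no use of its meaning as a covering number. Since $36\log\mathcal N\ge(36\log2)(2B_\mu/\epsilon)^k\ge16(2B_\mu/\epsilon)^k$, we have
\begin{equation}\label{Eq:compare}
r_n(B_\mu)\le\mathcal J_n .
\end{equation}

\begin{theorem}\label{Thm}
Under Assumption~\ref{Ass}, the test has level $\alpha$ whenever $\gamma$ is at least
\[
\gamma^*=\sqrt{\frac{B_\mu^2(m+n)}{2mn}\log\frac1\alpha}+r_n(B_\mu)+r_m(B_\mu).
\]
Moreover, the three assertions of \cite[Theorem~1]{WGX} hold:
\begin{enumerate}
\item The test has level $\alpha$ for
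\[
\gamma=\sqrt{\frac{B_\mu^2(m+n)}{2mn}\log\frac2\alpha}
+2\left[\sqrt{\frac{2k}{n}\E_\mu[\|X\|^2]}+\sqrt{\frac{2k}{m}\E_\mu[\|X\|^2]}+\mathcal J_n+\mathcal J_m\right].
\]
\item When $m=n$, the test has level $\alpha$ for
\[
\gamma=B_\mu\sqrt{\frac1n\log\frac2\alpha}+2\sqrt{\frac{2k}{n}\E_\mu[\|X\|^2]}+2\mathcal J_n .
\]
\item For any $\gamma<\PW(\mu,\nu)$, the type-II error satisfies
\[
\mathbb{P}(T\le\gamma)\le\frac{\mathrm{MSE}(\mu,\nu)}{(\PW(\mu,\nu)-\gamma)^2},
\qquad \mathrm{MSE}(\mu,\nu):=\E\big[(T-\PW(\mu,\nu))^2\big].
\]
\end{enumerate}
Finally, $\mathrm{MSE}(\mu,\nu)\le\big(r_n(B_\mu)+r_m(B_\nu)\big)^2$.
\end{theorem}

The threshold $\gamma^*$ contains neither $D_\mu$ nor a second moment, so it can be computed from a bound on the diameter alone.

\begin{remark}
The discussion after \cite[Theorem~1]{WGX} gives the order of $\mathcal J_n$ as $\tilde O(n^{-1/(k\lor2)})$. By \eqref{Eq:rate} and \eqref{Eq:compare}, $\mathcal J_n$ decays no faster than $n^{-1/(k+2)}$; the order $n^{-1/3}$ for $k=1$ is already noted in \cite{Boedihardjo}. The faster rate is therefore not part of the theorem, and we do not prove it. It is the rate obtained for $\E[\PW(\hat\mu_n,\mu)]$ in \cite{Boedihardjo}.
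\end{remark}

\begin{remark}
The proof of \cite[Lemma~2]{WGX} bounds a sum $\sum_{j\le k}\|a_j\|\|v_j\|$, with unit vectors $a_j$, by $(\sum_{j\le k}\|v_j\|^2)^{1/2}$. This omits a factor $\sqrt k$. Our proof does not use that lemma, and it shows that the thresholds are valid as printed.
\end{remark}

\section{Conclusion}
The finite-sample guarantee for the projected Wasserstein test follows from a second-moment bound for the empirical characteristic function, integrated over frequencies. No net, chaining argument or vector-valued comparison inequality is needed. We do not know whether the faster rates of \cite{Boedihardjo} have an equally short proof with explicit constants.

\appendices
\section{Proof of Technical Results}\label{Sec:proofs}
Throughout, $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of all samples.

\begin{lemma}[McDiarmid's Inequality~\cite{McDiarmid}]\label{Lem:McD}
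Let $F$ be a measurable function of finitely many independent random variables, and suppose that changing the $j$-th variable alone changes $F$ by at most $c_j$. Then $\mathbb{P}(F>\E F+s)\le\exp\big(-2s^2/\sum_jc_j^2\big)$ for all $s>0$.
\end{lemma}

\begin{lemma}[Scalar Contraction~\cite{LT}]\label{Lem:contraction}
Let $U\subset\R^n$ be bounded with $0\in U$, and let $\phi:\R\to\R$ be $1$-Lipschitz with $\phi(0)=0$. Then
\[
\E\Big[\Big(\sup_{u\in U}\sum_{j=1}^n\sigma_j\phi(u_j)\Big)^2\Big]\le\E\Big[\Big(\sup_{u\in U}\sum_{j=1}^n\sigma_ju_j\Big)^2\Big].
\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{Lem:contraction}]
Replace $\phi(u_j)$ by $u_j$ for one index $j$ at a time. Condition on the other signs and let $a(u)$ be the sum of the other terms, so that $a(0)=0$. Let $p\ge q$ be the two numbers $\sup_u\{a(u)\pm\phi(u_j)\}$, and let $P\ge Q$ be the two numbers $\sup_u\{a(u)\pm u_j\}$. We must show that $p^2+q^2\le P^2+Q^2$. Taking $u=0$ gives $q\ge0$. Also
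\begin{align*}
p&=\sup_u\{a(u)+|\phi(u_j)|\}\le\sup_u\{a(u)+|u_j|\}=P,\\
p+q&=\sup_{u,v}\{a(u)+a(v)+\phi(u_j)-\phi(v_j)\}\le\sup_{u,v}\{a(u)+a(v)+|u_j-v_j|\}=P+Q,
\end{align*}
where the last equality holds because $u$ and $v$ can be exchanged. By convexity of the square,
\[
P^2+Q^2-p^2-q^2\ge2p(P-p)+2q(Q-q)=2(p-q)(P-p)+2q(P+Q-p-q)\ge0 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{Prop:cf}]
All suprema are over $\|w\|\le t$, and all are nonnegative because $w=0$ is allowed. For each of the four functions $\phi=\pm\sin$ and $\phi=\pm(\cos-1)$, put
\[
S_\phi=\sup_w\int\phi(w\trans x)\diff(\hat\mu_n-\mu)(x),\qquad
R_\phi=\sup_w\frac1n\sum_{j=1}^n\sigma_j\phi(w\trans x_j).
\]
As $\hat\mu_n-\mu$ has total mass zero, taking real and imaginary parts gives $\Delta_n(t)^2\le\sum_\phi S_\phi^2$.

Let $\{x_j'\}$ be an independent copy of $\{x_j\}$. Apply Jensen's inequality, then exchange $x_j$ and $x_j'$ whenever $\sigma_j=-1$, and then use the triangle inequality:
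\begin{align*}
\|S_\phi\|_{L^2}
&\le\Big\|\sup_w\frac1n\sum_{j=1}^n\big(\phi(w\trans x_j)-\phi(w\trans x_j')\big)\Big\|_{L^2}\\
&=\Big\|\sup_w\frac1n\sum_{j=1}^n\sigma_j\big(\phi(w\trans x_j)-\phi(w\trans x_j')\big)\Big\|_{L^2}
\le2\|R_\phi\|_{L^2}.
\end{align*}
Conditionally on the sample, Lemma~\ref{Lem:contraction} applies to $U=\{(w\trans x_j)_{j=1}^n:\|w\|\le t\}$ and yields
\[
\E R_\phi^2\le\frac{t^2}{n^2}\,\E\Big\|\sum_{j=1}^n\sigma_jx_j\Big\|^2=\frac{t^2}{n}\,\E_\mu[\|X\|^2].
\]
Hence $\E S_\phi^2\le4t^2\E_\mu[\|X\|^2]/n$. Summing over the four functions completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{Prop:PW}]
Write $B=B_\mu$ and translate so that $0\in\mathrm{supp}(\mu)$. Then $\|A\trans x\|\le\|x\|\le B$ on the support. Fix $\epsilon>0$. Let $V(\rho)$ be the volume of a ball of radius $\rho$ in $\R^k$, and let $\kappa$ be the uniform probability density on $\{z\in\R^k:\|z\|\le\epsilon\}$. We use the unitary Fourier transform $\widehat f(\xi)=(2\pi)^{-k/2}\int f(z)e^{-\ii\xi\trans z}\diff z$.
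\begin{itemize}
\item Step 1: Truncate. Take any $A$ and $g$ as in \eqref{Eq:dual}. Replace $g$ by $\max\{-h,\min\{g,h\}\}$, where $h(z)=(2B-\|z\|)_+$. This changes nothing for $\|z\|\le B$, since there $|g(z)|\le\|z\|\le h(z)$. The new $g$ is $1$-Lipschitz and vanishes for $\|z\|\ge2B$. Its weak gradient has norm at most $1$ almost everywhere, so Plancherel's formula gives
\begin{equation}\label{Eq:Plancherel}
\int\|\xi\|^2|\widehat g(\xi)|^2\diff\xi=\int\|\nabla g\|^2\le V(2B),\qquad
\int|\widehat\kappa(\xi)|^2\diff\xi=\int\kappa^2=\frac1{V(\epsilon)} .
\end{equation}

\item Step 2: Remove $A$ and $g$. The convolution $g*\kappa$ is continuous and differs from $g$ by at most $\epsilon$. The product $\widehat g\,\widehat\kappa$ is integrable because both factors are square integrable. Fourier inversion therefore gives, for every $x$,
\[
(g*\kappa)(A\trans x)=\int\widehat g(\xi)\,\widehat\kappa(\xi)\,e^{\ii(A\xi)\trans x}\diff\xi .
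\]
Integrate against $\hat\mu_n-\mu$ and use $\|A\xi\|=\|\xi\|$. Then apply the Cauchy--Schwarz inequality and \eqref{Eq:Plancherel}:
\begin{equation}\label{Eq:key}
\int g(A\trans x)\diff(\hat\mu_n-\mu)(x)
\le2\epsilon+\int|\widehat g(\xi)|\,|\widehat\kappa(\xi)|\,\Delta_n(\|\xi\|)\diff\xi
\le2\epsilon+Z,
\end{equation}
where
\[
Z=\left(V(2B)\int|\widehat\kappa(\xi)|^2\,\frac{\Delta_n(\|\xi\|)^2}{\|\xi\|^2}\diff\xi\right)^{1/2}.
\]
Since $Z$ depends on neither $A$ nor $g$, we obtain $\PW(\hat\mu_n,\mu)\le2\epsilon+Z$.

\item Step 3: Take expectations. By Tonelli's theorem, Proposition~\ref{Prop:cf} with $\E_\mu[\|X\|^2]\le B^2$, and \eqref{Eq:Plancherel},
\[
\E Z^2\le\frac{16B^2}{n}\cdot\frac{V(2B)}{V(\epsilon)}=\frac{16B^2}{n}\Big(\frac{2B}{\epsilon}\Big)^k .
\]
Insert this in $\|\PW(\hat\mu_n,\mu)\|_{L^2}\le2\epsilon+\|Z\|_{L^2}$ and take the infimum over $\epsilon$.
\end{itemize}
\end{IEEEproof}

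\begin{IEEEproof}[Proof of Theorem~\ref{Thm}]
The triangle inequality gives $|T-\PW(\mu,\nu)|\le\PW(\hat\mu_n,\mu)+\PW(\hat\nu_m,\nu)$. By Proposition~\ref{Prop:PW},
\begin{equation}\label{Eq:MSE}
\|T-\PW(\mu,\nu)\|_{L^2}\le r_n(B_\mu)+r_m(B_\nu),
\end{equation}
which is the bound on $\mathrm{MSE}(\mu,\nu)$.

Under $H_0$ we may take $B_\nu=B_\mu$, so \eqref{Eq:MSE} gives $\E T\le r_n(B_\mu)+r_m(B_\mu)$. By \eqref{Eq:dual}, moving one $x_j$ within the support changes $T$ by at most $B_\mu/n$, and moving one $y_j$ changes it by at most $B_\mu/m$. Lemma~\ref{Lem:McD} thus applies with $\sum_jc_j^2=B_\mu^2(m+n)/(mn)$, and
\[
\mathbb{P}(T>\gamma^*)\le\mathbb{P}\left(T>\E T+\sqrt{\frac{B_\mu^2(m+n)}{2mn}\log\frac1\alpha}\right)\le\alpha .
\]
By \eqref{Eq:compare}, the threshold in part~1 is at least $\gamma^*$. So is the threshold in part~2, because $\gamma^*=B_\mu\sqrt{n^{-1}\log(1/\alpha)}+2r_n(B_\mu)$ when $m=n$.

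For part~3, the event $T\le\gamma$ implies $(T-\PW(\mu,\nu))^2\ge(\PW(\mu,\nu)-\gamma)^2$, and Markov's inequality gives the claim.
\end{IEEEproof}

\end{document}
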